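\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\VV}{\mathcal V}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{The Best Asymptotic Efficiency of Kolmogorov-type Exponentiality Tests Based on Characterizations: Two Observations versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local Bahadur efficiency of non-degenerate exponentiality tests built from two equidistributed homogeneous statistics is studied over all choices of these statistics. If they involve two observations, the efficiency of the Kolmogorov-type test is bounded away from one for each regular NBU or NWU alternative, and for the extended exponential alternative its supremum lies between $5/12$ and $1/2$. With three observations it can be made arbitrarily close to one against any finite set of regular alternatives simultaneously. The identity that does this characterizes the exponential law among analytic densities and, with a fourth observation, among all continuous laws. In contrast, no integral-type test of this kind has efficiency $0.873$ against all five alternatives of Milo\v sevi\'c (2016). Two explicit highly efficient Kolmogorov-type tests are also given.
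\end{abstract}
keywords: \texttt{testing of exponentiality, characterizations, Bahadur\\ efficiency, $V$-statistics}

\section{Introduction}

Characterizations by equidistribution are a rich source of exponentiality tests, see e.g.\ \cite{Jov}, \cite{Nik10}, \cite{Vol} and the survey \cite{Nik17}. New characterizations and tests of this kind continue to appear (\cite{Ale}, \cite{GL}). Milo\v sevi\'c \cite{Mil} built two tests on the following theorem of Obradovi\'c \cite{Obr}. Here $\mathcal F$ is the class of laws on $(0,\infty)$ whose density equals its Maclaurin series for all $x>0$.

\smallskip
\textit{If $X_0,\dots,X_3$ are i.i.d.\ with a law from $\mathcal F$, and the median and maximum of $X_1,X_2,X_3$ satisfy}
\begin{equation}\label{obr}
X_{(3;3)}\eqd X_0+X_{(2;3)},
\end{equation}
\textit{then the law is exponential.}
\smallskip

Against five alternatives, her Kolmogorov-type test has local Bahadur efficiencies between $0.213$ and $0.370$, each time below her integral-type test. This agrees with general experience. Nikitin \cite{Nik17} calls it a rule, with rare exceptions, that Kolmogorov-type statistics are the less efficient ones. In his table, those based on characterizations reach at most $0.450$, $0.470$ and $0.187$ against the Weibull, Makeham and linear failure rate alternatives. They also come last in the large comparison \cite{CMO}, where a better supremum-type test is obtained by passing to Laplace transforms of the rescaled sample.

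We keep the form of the statistics from \cite{Mil} and ask how much can be gained by changing the characterization. An \emph{identity of degree} $m\ge2$ is a pair of Borel functions $\omega_1,\omega_2:(0,\infty)^m\to[0,\infty)$, positive almost everywhere, with $\omega_i(cx)=c\,\omega_i(x)$ for $c>0$, such that
\[
\omega_1(X_1,\dots,X_m)\eqd\omega_2(X_1,\dots,X_m)
\]
for exponential samples. Thus \eqref{obr} has degree four. The identities of Desu, Puri--Rubin and Ahsanullah, which compare two of $X_1$, $2\min(X_1,X_2)$ and $|X_1-X_2|$, have degree two. Let $F_n$ be the empirical d.f., let
\[
H_n(t)=n^{-m}\sum_{i_1,\dots,i_m=1}^n I\{\omega_1(X_{i_1},\dots,X_{i_m})<t\},
\]
and define $G_n$ in the same way from $\omega_2$. The scale-free test statistics are
\[
I_n=\int_0^\infty(H_n(t)-G_n(t))\,dF_n(t),\qquad K_n=\sup_{t>0}|H_n(t)-G_n(t)|.
\]

The answer changes between degrees two and three. In degree two the rule above holds for the best possible efficiencies: against each regular new-better-than-used (NBU) or new-worse-than-used (NWU) alternative, the supremum is one for $I_n$ and less than one for $K_n$ (theorems \ref{thI} and \ref{thtwo}). From degree three on, a single statistic $K_n$ can have efficiency at least $1-\varepsilon$ against any finite set of regular alternatives (theorem \ref{ththree}). No non-degenerate $I_n$, of any degree, can do this for the five alternatives from \cite{Mil}. The works cited above treat particular characterizations, and we know of no earlier bound over all identities of a given degree.

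The paper is arranged as follows. Section 2 gives the efficiency formulas and a method of constructing characterizations. Sections 3 and 4 treat $I_n$ and $K_n$. In section 5 we compare two explicit tests with those from \cite{Mil}.

\section{Identities and Their Efficiency}

Unless stated otherwise, the $X_i$ are independent with d.f.\ $F_0(x)=1-e^{-x}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(dF_0)$, and $\HH$ for the orthogonal complement of $\{1,x\}$. The Laguerre polynomials $L_k$, $k\ge2$, form an orthonormal basis of $\HH$. In particular $L_2(x)=1-2x+x^2/2$.

For a kernel $k=k(X_1,\dots,X_m)$ put $\pi k(s)=\sum_{j}E(k\,|\,X_j=s)$. Then
\begin{equation}\label{proj}
\langle\pi k,\psi\rangle=E\Big(k\sum_{j=1}^m\psi(X_j)\Big),\qquad\|\pi k\|\le m(Ek^2)^{1/2}.
\end{equation}
For an identity define
\[
\Xi_t=I\{\omega_1<t\}-I\{\omega_2<t\},\qquad D_F(t)=E_F\Xi_t,\qquad\xi_t=\pi\Xi_t .
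\]
Clearly $|\xi_t|\le m$. Since $D_F(t)=0$ for exponential $F$ of every rate, differentiation in the rate shows that $\xi_t\in\HH$. The sum $S=X_1+\dots+X_m$ is independent of $X/S$, so the common law of $\omega_1$ and $\omega_2$ is continuous.

By \eqref{proj}, the \emph{curve} $\xi=(\xi_t)_{t>0}$ therefore belongs to the Banach space $\CC$ of continuous maps $(0,\infty)\to\HH$ that vanish at $0$ and $\infty$, with the supremum norm. Put
\[
\sigma=\|\xi\|_\CC=\max_t\|\xi_t\|,\qquad\bar\xi=\int_0^\infty\xi_te^{-t}dt .
\]
Throughout, we consider only non-degenerate statistics: $\sigma>0$ for $K_n$, and $\bar\xi\ne0$ for $I_n$.

\subsection{Alternatives}

A \emph{direction} is a unit vector $\psi\in\HH$. Let $K(\theta)$ be the Kullback--Leibler distance from a density $g_\theta$ to the family of exponential laws. We call $\{g_\theta\}$ \emph{regular, with direction} $\psi$, if after a change of scale depending on $\theta$
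\begin{equation}\label{reg}
\int_0^\infty|g_\theta(x)-(1+\delta\psi(x))e^{-x}|\,dx=o(\delta),\qquad2K(\theta)\sim\delta^2
\end{equation}
as $\theta\to0$, for some positive $\delta=\delta(\theta)\to0$. Under the regularity conditions of \cite{Mil} this holds with $\delta$ proportional to $\theta$, and $\psi$ is the normalized projection of the score on $\HH$.

For $\psi\in L^2(dF_0)$ of mean zero let
\[
R(x)=e^x\int_0^x\psi(s)e^{-s}ds=-e^x\int_x^\infty\psi(s)e^{-s}ds,\qquad\rho=R'.
\]
Under \eqref{reg} the cumulative hazard function is $x+\delta R(x)+o(\delta)$. We call $\rho$ the \emph{hazard form} of $\psi$. The map $\psi\mapsto\rho$ is an isometry onto $L^2(dF_0)$ (see \cite{EJ}). It sends $L_k$ to $L_{k-1}$, and hence $\HH$ onto the functions of mean zero.

A direction is called \emph{ageing} if $R$ or $-R$ is superadditive. This is so if $\rho$ is monotone. It is also so for every regular family of NBU laws or of NWU laws, since these are the laws with superadditive, respectively subadditive, cumulative hazard.

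The alternatives from \cite{Mil} are listed below, with $\rho$ given up to centering and normalization. All five directions are ageing.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Alternative&Survival function&$\rho(x)$\\\hline
Weibull&$\exp(-x^{1+\theta})$&$\log x$\\
Makeham&$\exp(-x-\theta(e^{-x}-1+x))$&$-e^{-x}$\\
EMNW(3)&$(1+\theta)e^{-x}-\theta e^{-3x}$&$-e^{-2x}$\\
GED&$\exp(1-(1+x)^{1+\theta})$&$\log(1+x)$\\
EE&$(1+\theta x/(1+\theta))e^{-x}$&$x$\\\hline
\end{tabular}
\end{center}
The extended exponential family EE is exceptional in \cite{Mil}, because its score is that of a change of scale. It still satisfies \eqref{reg}. Indeed, its density rescaled to mean one is $e^{\ell(x)-x}$, where $|\ell|\le C\theta(1+x)$ and $\ell=-\theta^2L_2+O(\theta^3(1+x^3))$. So $\delta=\theta^2$ and $\psi=-L_2$, which is also the direction of the linear failure rate family.

\subsection{Local Bahadur efficiency}

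The local Bahadur efficiency is $\lim_{\theta\to0}c(\theta)/(2K(\theta))$. Here the exact slope $c(\theta)$ is the almost sure limit of $-2n^{-1}\log p_n$, and $p_n$ is the attained level. The formulas below are known from \cite{NP} and \cite{Nik10}. Since our $\omega_i$ are only measurable, we include a proof. It applies to both the upper and the lower limit of $-2n^{-1}\log p_n$, and the efficiency is understood in this sense.

\begin{lemma}\label{eff}
Against a regular alternative with direction $\psi$, the local Bahadur efficiencies of $|I_n|$ and $K_n$ are
\[
e_I(\psi)=\frac{\langle\bar\xi,\psi\rangle^2}{\|\bar\xi\|^2},\qquad e_K(\psi)=\frac{\max_t\langle\xi_t,\psi\rangle^2}{\sigma^2}.
\]
\end{lemma}
\pf By Hoeffding's decomposition, a $V$-statistic with kernel $|k|\le1$ equals
\[
Ek+\frac1n\sum_{i=1}^n\pi(k-Ek)(X_i)+r_n .
\]
The remainder $r_n$ consists of a term bounded by $C/n$ and of completely degenerate $U$-statistics of orders $j=2,\dots,m$. By \cite[Proposition 2.3]{AG}, the one of order $j$ exceeds $y$ in modulus with probability at most $C\exp(-cny^{2/j})$, where the constants depend only on $m$. Hence
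\begin{equation}\label{rem}
\limsup_n n^{-1}\log P\{|r_n|>\varepsilon^{3/2}\}\le-c\,\varepsilon^{3/2},\qquad0<\varepsilon<1 .
\end{equation}

Choose $0=t_0<\dots<t_N=\infty$ with $P\{t_j\le\omega_1<t_{j+1}\}\le\varepsilon^2$. By monotonicity, $K_n$ is at most the largest of the $2N$ statistics $H_n(t_{j+1})-G_n(t_j)$ and $G_n(t_{j+1})-H_n(t_j)$. Their kernels satisfy $|Ek|\le\varepsilon^2$ and $\|\pi(k-Ek)\|\le\sigma+m\varepsilon$. On the other hand, $K_n\ge H_n(t)-G_n(t)$ for a point $t$ with $\|\xi_t\|=\sigma$.

Apply Bernstein's inequality to the linear parts in the upper bound, and Cram\'er's theorem to the one in the lower bound. Together with \eqref{rem}, they show that the upper and lower limits of $n^{-1}\log P\{K_n\ge\varepsilon\}$ are both $-\varepsilon^2(1+o(1))/(2\sigma^2)$ as $\varepsilon\to0$.

Under an alternative $F$ we have $K_n\to b=\sup_t|D_F(t)|$ almost surely \cite{HJS}. So all limit points of $-2n^{-1}\log p_n$ are $b^2(1+o(1))/\sigma^2$ as $b\to0$. Expanding the product density and using \eqref{reg} gives $D_F(t)=\delta\langle\xi_t,\psi\rangle+o(\delta)$ uniformly in $t$. This proves the formula for $e_K$.

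The statistic $I_n$ is a single $V$-statistic with the centered kernel $k=\Xi_{X_{m+1}}$, and $\pi k=\bar\xi$. The same argument applies to it.\epf

\subsection{Construction of characterizations}

Let $U$ be the vector of order statistics of $X_1,\dots,X_m$ divided by $S$. It is independent of $S$ and uniform on
\[
\Delta=\{u:\ 0<u_1\le\dots\le u_m,\ u_1+\dots+u_m=1\}.
\]
A \emph{step identity} is one of the form $\omega_i=Sw_i(U)$, where $w_1,w_2$ take finitely many positive values, each on a polyhedral set, and $w_1(U)\eqd w_2(U)$. Its two sides are symmetric and piecewise linear, in general with jumps.

Let $A,A'\subset\Delta$ be disjoint polyhedral sets of equal volume, and let $a,b>0$. Put $(w_1,w_2)=(a,b)$ on $A$, $(b,a)$ on $A'$, and $(1,1)$ elsewhere. We call this step identity \emph{elementary}. Its kernel is
\begin{equation}\label{elem}
\Xi_t=(I_A-I_{A'})(U)\,\big(I\{aS<t\}-I\{bS<t\}\big).
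\end{equation}
Let $\VV_m\subset\CC$ be the closed linear span of the curves of elementary identities of degree $m$. By Lebesgue's differentiation theorem, the functions $I_A-I_{A'}$ span a dense subspace of the mean zero functions in $L^2(\Delta)$.

The first half of the next proof replaces a mixture by a fine partition, in the spirit of the elimination of randomization in \cite{DWW}. The second half uses the power series method of Arnold and Villase\~nor, as does \cite{Obr}.

\begin{lemma}\label{real}
Let $m\ge2$, $0\ne\zeta\in\VV_m$ and $\varepsilon>0$. There is a step identity of degree $m$ which characterizes the exponential laws in $\mathcal F$ and whose curve satisfies $\|c\xi-\zeta\|_\CC<\varepsilon$ for some $c>0$.
\end{lemma}
\pf The negative of an elementary curve is elementary. After an approximation and a normalization we may thus assume that $\zeta=\sum_{j=1}^rp_j\xi^{(j)}$. Here $\xi^{(j)}$ is elementary with sets $A_j,A_j'$, the $p_j$ are positive, and $p_0=1-\sum_{j\ge1}p_j>0$.

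Cut $\Delta$ into polyhedral cells of diameter at most $1/N$, each lying inside or outside each of the sets $A_j,A_j'$. Cut every cell into polyhedral parts with volumes in proportions $p_0,\dots,p_r$, and let $Q_j$ be the union of the $j$th parts. Use the $j$th elementary pair $(w_1,w_2)$ on $Q_j$, and $(1,1)$ on $Q_0$. Since $Q_j\cap A_j$ and $Q_j\cap A_j'$ have equal volumes, this is a step identity. Its kernel is $\sum_{j\ge1}I_{Q_j}(U)\Xi^{(j)}_t$.

As $N\to\infty$, $\int_{Q_j}h\to p_j\int_\Delta h$ for every integrable $h$. Given $X_1=s$, the vector $X/S$ has a density on the simplex and determines $S$. Hence $\xi_t(s)\to\zeta_t(s)$ for all $s$ and $t$, and $\xi_t\to\zeta_t$ in $\HH$ by bounded convergence. The $w_i$ take values in a finite set that does not depend on $N$. By \eqref{proj}, the curves are therefore equicontinuous and vanish at $0$ and $\infty$ uniformly in $N$. So $\xi\to\zeta$ in $\CC$. Fix a large $N$.

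It remains to obtain a characterization. Choose polyhedral sets $A,A'\subset Q_0$ of equal small positive volume, close to $(1/m,\dots,1/m)$ and to $(0,\dots,0,1)$ respectively, such that
\[
\sum u_i^2<0.6\ \text{ on }A,\qquad u_m>0.8\ \text{ on }A',\qquad\inf_A\prod u_i>\sup_{A'}\prod u_i .
\]
For $k\ge2$ the sum $\sum u_i^k$ is then below $0.8^k$ on $A$ and above it on $A'$. So each of the polynomials
\begin{equation}\label{polys}
(u_1\cdots u_m)^p\quad(p\ge1),\qquad u_1^k+\dots+u_m^k\quad(k\ge2)
\end{equation}
has different integrals over $A$ and $A'$.

Redefine $(w_1,w_2)$ as $(a,2a)$ on $A$ and $(2a,a)$ on $A'$. Whatever $a>0$ is, the curve moves by at most $mP\{U\in A\cup A'\}^{1/2}$, which is as small as we wish. For a symmetric homogeneous polynomial $q$ of degree $d$, the integral $\int\Xi_1(x)q(x)\,dx$ changes by $C_d\,a^{-d-m}(\int_Aq-\int_{A'}q)$ with $C_d>0$. Avoiding countably many values of $a$, we make this integral non-zero for all $q$ in \eqref{polys}.

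Now let $F\in\mathcal F$ have density $f(x)=\sum f_kx^k$, and suppose that
\begin{equation}\label{series}
t^{-m}D_F(t)=\int\Xi_1(x)\prod_{i=1}^mf(tx_i)\,dx=0,\qquad t>0 .
\end{equation}
The kernel $\Xi_1$ has bounded support, so we may expand in powers of $t$. If $f_p$ is the first non-zero coefficient of $f$, the coefficient of $t^{mp}$ is $f_p^m\int\Xi_1\prod x_i^p\,dx$. Hence $p=0$. For $k\ge2$, the coefficient of $t^k$ is $f_0^{m-1}f_k\int\Xi_1\sum x_i^k\,dx$ plus a polynomial in $f_0,\dots,f_{k-1}$. So $f_0$ and $f_1$ determine $f$.

The function $f_0e^{f_1x/f_0}$ also makes the integral in \eqref{series} vanish, because $\Xi_1$ integrates to zero over every level set of $S$. Thus $f$ equals this function and, being a density, is exponential.\epf

\section{Integral-type Statistic $I_n$}

For one alternative, two observations are enough to make $I_n$ almost optimal. For the five alternatives together, no number of observations is enough.

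\begin{theorem}\label{thI}
(a) For every direction $\psi$ and every $\varepsilon>0$ there is an identity of degree two, characterizing the exponential laws in $\mathcal F$, with $e_I(\psi)\ge1-\varepsilon$.

(b) For every identity of any degree, the smaller of the efficiencies of $I_n$ against EMNW(3) and EE is at most $(3+\sqrt5)/6<0.873$.
\end{theorem}
\pf (a) By lemmas \ref{eff} and \ref{real}, it suffices to show that the subspace $\{\bar\zeta:\zeta\in\VV_2\}$ is dense in $\HH$. Let $\phi\in\HH$ be orthogonal to it. Integrate \eqref{elem} against $e^{-t}dt$ and let $b\to\infty$. This gives
\[
E\big[(I_A-I_{A'})(U)\,e^{-aS}(\phi(X_1)+\phi(X_2))\big]=0
\]
for all $A,A'$ and $a>0$. The functions $e^{-aS}$ are total among the square integrable functions of $S$. So $\phi(x)+\phi(y)$ is almost everywhere a function of $x+y$. Applying $\partial_x-\partial_y$ in the sense of distributions shows that $\phi'$ is constant. Thus $\phi$ is affine, and $\phi=0$ because $\phi\in\HH$.

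(b) The inner product of the two directions is ${\rm corr}(-e^{-2X_1},X_1)=\sqrt5/3$. By lemma \ref{eff}, the sum of the two efficiencies is at most the largest eigenvalue of their Gram matrix, which is $1+\sqrt5/3$.\epf

\section{Kolmogorov-type Statistic $K_n$}

For $K_n$ it is not enough that some $\xi_t$ points in the direction $\psi$. That vector must also be almost the longest on the curve. So the question is how the values of a curve at different points constrain each other.

\subsection{Two observations}

\begin{theorem}\label{thtwo}
Let $e^*(\psi)$ be the supremum of $e_K(\psi)$ over all identities of degree two.

(a) For the EE and linear failure rate direction, $5/12\le e^*(-L_2)\le1/2$.

(b) For every ageing direction, $e^*(\psi)<1$.
\end{theorem}

Both upper bounds come from a symmetry. For an identity of degree two put
\[
B(\lambda,\mu)=\frac{\lambda\mu}{\sigma}\int_0^\infty\!\!\int_0^\infty\big(\Xi_1(x,y)+\Xi_1(y,x)\big)e^{-\lambda x-\mu y}\,dx\,dy .
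\]
This function is holomorphic for $\Re\lambda,\Re\mu>0$, and $B(\lambda,\mu)=B(\mu,\lambda)$. For $\lambda>0$ write $\xi_\lambda/\sigma=\sum_{k\ge2}c_k(\lambda)L_k$, so that $\sum c_k^2(\lambda)\le1$. Homogeneity gives $\Xi_\lambda(x,y)=\Xi_1(x/\lambda,y/\lambda)$. Also $z\int_0^\infty L_k(s)e^{-zs}ds=(1-1/z)^k$. Therefore, for $\lambda>0$ and $\Re\mu>\lambda/2$,
\begin{equation}\label{Bser}
B(\lambda,\mu)=\frac{\mu}{\lambda\sigma}\int_0^\infty\xi_\lambda(s)e^{-\mu s/\lambda}ds=\sum_{k\ge2}c_k(\lambda)\Big(1-\frac\lambda\mu\Big)^k .
\end{equation}
In the same range, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Bbd}
|B(\lambda,\mu)|\le\big(1-|1-\lambda/\mu|^2\big)^{-1/2}.
\end{equation}
In particular,
\begin{equation}\label{small}
|B(1,\mu)|=|B(\mu,1)|\le\mu^{-1/2},\qquad0<\mu\le1 .
\end{equation}

The next lemma is proved by Bernstein's classical argument for separately analytic functions (see \cite{JP}).

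\begin{lemma}\label{cross}
Every $\mu_0>0$ has a complex neighbourhood on which the functions $B(1,\cdot)$ are bounded uniformly over all identities of degree two.
\end{lemma}
\pf For $\mu_0>1/2$ use \eqref{Bbd}. Otherwise let
\[
J=[0.9\mu_0,1.1\mu_0],\qquad\Omega=\{z:\ 0.8\mu_0<\Re z<2,\ |\Im z|<1\}.
\]
By \eqref{Bbd} and symmetry, $|B|\le M$ on $(J\times\Omega)\cup(\Omega\times J)$, where $M$ depends only on $\mu_0$. Expand $B(\lambda,\mu)=\sum_ka_k(\lambda)T_k(\mu)$ in the Chebyshev polynomials of the interval $J$. The coefficients $a_k$ are holomorphic in $\Omega$ and bounded there by $2M$.

Choose $q>1$ such that $\Omega$ contains the closed Bernstein ellipse of $J$ with parameter $q$. For $\lambda\in J$, the function $B(\lambda,\cdot)$ is bounded by $M$ on this ellipse, so $|a_k(\lambda)|\le2Mq^{-k}$. The two-constants theorem in $\Omega\setminus J$ gives $|a_k(1)|\le2Mq^{-\gamma k}$, where $\gamma>0$ is the harmonic measure of $J$ at the point $1$.

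Inside the ellipse with parameter $q^{\gamma/2}$ we have $|T_k|\le q^{\gamma k/2}$. There the series for $\lambda=1$ converges uniformly, represents $B(1,\cdot)$, and is bounded by $2M/(1-q^{-\gamma/2})$.\epf

\noindent\textbf{Proof of theorem \ref{thtwo}.} \emph{Upper bound in (a).} By lemma \ref{eff}, $e_K(-L_2)=\max_\lambda c_2^2(\lambda)$. The function $c_2(\lambda)=\frac12\lambda^2\partial_\mu^2B(\lambda,\lambda)$ is smooth, and $c_3$ is continuous. Write $c_k$ for $c_k(\lambda)$. As $h\to0$, \eqref{Bser} gives
\begin{align*}
B(\lambda,\lambda e^h)&=c_2h^2+(c_3-c_2)h^3+o(h^3),\\
B(\lambda e^h,\lambda)&=c_2h^2+(\lambda c_2'+c_2-c_3)h^3+o(h^3).
\end{align*}
The left sides are equal, so
\[
c_3(\lambda)=c_2(\lambda)+\tfrac12\lambda c_2'(\lambda).
\]
At a positive maximum of $c_2^2$ we have $c_2'=0$. There $c_3=c_2$, and $2c_2^2=c_2^2+c_3^2\le1$.

\emph{Lower bound in (a).} Let $k(U)$ be a linear combination of functions $(I_A-I_{A'})(U)$. By \eqref{elem} and uniform approximation, the projections of the kernels $k(U)\beta(\log(t/S))$ form a curve in $\VV_2$ for every continuous $\beta$ of compact support. Take $\beta(z)=(1-|z|/N)_+$. Since
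\[
|\beta(\log(t/S))-\beta(\log t)|\le|\log S|/N,
\]
this curve is within $O(1/N)$ of $\beta(\log t)\,\pi k$. Let $\mathcal W\subset\HH$ be the closure of the space of such $\pi k$. Lemmas \ref{eff} and \ref{real} give $e^*(\psi)\ge\langle w,\psi\rangle^2/\|w\|^2$ for every non-zero $w\in\mathcal W$.

For $z>0$, the symmetrization of $I\{X_2>zX_1\}-1/(1+z)$ is a mean zero function of $U$. So $\mathcal W$ contains its projection
\[
e^{-zs}+1-e^{-s/z}-\frac2{1+z}.
\]
The inner product of this function with a vector orthogonal to $\mathcal W$ is holomorphic for $\Re z>0$, and hence vanishes there. By dominated convergence it also vanishes at $z=i$, where the function equals $i(1-2\sin s)$. Thus $w=1-2\sin s$ belongs to $\mathcal W$. Direct integration gives $\|w\|^2=3/5$ and $\langle w,L_2\rangle=1/2$, so $e^*(-L_2)\ge5/12$.

\emph{Part (b).} We may assume that $R$ is superadditive. It is continuous, is not identically zero, and satisfies $|R(x)|\le e^{x/2}$. Moreover $\int_0^\infty R\,dF_0=-\langle\psi,x\rangle=0$. So $R(x_0)>0$ for some $x_0$, and superadditivity yields constants $c,C>0$ with
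\begin{equation}\label{growth}
R(x)\ge cx-C,\qquad x\ge0 .
\end{equation}

Suppose that $e_K(\psi)\to1$ along a sequence of identities of degree two. We may multiply both sides of an identity by a constant and interchange them. So we can assume that $|\langle\xi_t,\psi\rangle|$ is largest at $t=1$ and that $\langle\xi_1,\psi\rangle>0$. Then $\xi_1/\sigma\to\psi$ in $\HH$. By \eqref{Bser} and integration by parts,
\[
B(1,\mu)\to\mu\int_0^\infty\psi(s)e^{-\mu s}ds=\mu(\mu-1)\int_0^\infty R(s)e^{-\mu s}ds,\qquad\mu>1/2 .
\]
By lemma \ref{cross} and Vitali's theorem, $B(1,\cdot)$ converges to a holomorphic function $b$ in a neighbourhood of $(0,\infty)$. By \eqref{small}, $|b(\mu)|\le\mu^{-1/2}$ on $(0,1]$. For $1/2<\mu<1$ we have
\begin{equation}\label{landau}
\int_0^\infty(R(s)+C)e^{-\mu s}ds=\frac{b(\mu)}{\mu(\mu-1)}+\frac C\mu ,
\end{equation}
and the right side is analytic on $(0,1)$.

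Landau's theorem \cite[Chapter II, \S5]{Wid} states that a finite abscissa of convergence of the Laplace transform of a non-negative function is a singular point of the transform. Hence the integral in \eqref{landau} converges, and \eqref{landau} holds, for all $0<\mu<1$. Now \eqref{growth} gives $|b(\mu)|\ge(1-\mu)(c/\mu-C)$. For small $\mu$ this contradicts $|b(\mu)|\le\mu^{-1/2}$.\epf

\subsection{Three and four observations}

With a third observation every curve can be approximated. A similar difference between two and three observations is known from Kotlarski's characterizations by ratios \cite{Kot}.

\begin{lemma}\label{dense}
If $m\ge3$, then $\VV_m=\CC$.
\end{lemma}
\pf Consider a continuous linear functional on $\CC$ that vanishes on $\VV_m$. By the Riesz representation theorem for functions with values in a Hilbert space, it has the form $\zeta\mapsto\int\langle\zeta_t,h_t\rangle\,\nu(dt)$. Here $\nu$ is a finite measure on $(0,\infty)$, and $h_t\in\HH$ is measurable with $\|h_t\|\le1$. Fix $y\in\mathbb R$ and put
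\[
\phi=\int t^{iy}h_t\,\nu(dt)\in\HH+i\HH .
\]
We show that $\phi=0$. Since $y$ is arbitrary, uniqueness for Fourier transforms then shows that the functional is zero, and the Hahn--Banach theorem completes the proof.

Let $\xi$ be the curve of \eqref{elem} with $a=1<b$. By \eqref{proj}, $\int\|\xi_r\|\,dr/r<\infty$. All dilates of $\xi$ are elementary, so $\int\langle\xi_{t/v},h_t\rangle\,\nu(dt)=0$ for all $v>0$. Integrate against $v^{iy}dv/v$ and substitute $r=t/v$. With the inner product extended bilinearly, we get
\begin{align*}
0&=\int_0^\infty r^{-iy}\langle\xi_r,\phi\rangle\frac{dr}r\\
&=\int_1^br^{-iy}\frac{dr}r\cdot E\Big[(I_A-I_{A'})(U)\,S^{-iy}\sum_{j=1}^m\phi(SU_j)\Big].
\end{align*}
The first factor is not zero when $b$ is close to $1$. The function
\[
\Phi(u)=E\big(S^{-iy}\phi(Su)\big)=\frac{u^{iy-m}}{\Gamma(m)}\int_0^\infty x^{m-1-iy}\phi(x)e^{-x/u}dx
\]
is smooth on $(0,1)$. Since $A$ and $A'$ are arbitrary, $\sum_j\Phi(u_j)$ is constant on $\Delta$, and by symmetry on the whole open simplex. As $m\ge3$, it follows that $\Phi'(u_1)=\Phi'(u_2)$ whenever $u_1+u_2<1$. So $\Phi$ is affine.

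The map $\phi\mapsto\Phi$ is injective by uniqueness for Laplace transforms. It sends $1$ and $x$ to non-zero multiples of $1$ and $u$, because the gamma function has no zeros. Hence $\phi$ is affine. Being orthogonal to $1$ and $x$, it is zero.\epf

\begin{theorem}\label{ththree}
Let $\Psi$ be a set of directions that is relatively compact in $\HH$, for instance a finite set, and let $\varepsilon>0$.

(a) There is a piecewise linear identity of degree three which characterizes the exponential laws in $\mathcal F$ and has $e_K(\psi)\ge1-\varepsilon$ for all $\psi\in\Psi$.

(b) There is a piecewise linear identity of degree four, with the same efficiency bound, which characterizes the exponential laws among all continuous laws on $(0,\infty)$. Its test $K_n$ is consistent against every continuous non-exponential law.
\end{theorem}
\pf (a) Let the directions $\psi_1,\dots,\psi_r$ form an $\eta$-net of $\Psi$. Choose continuous functions $\beta_j:(0,\infty)\to[0,1]$ with disjoint compact supports and maximum $1$. Put $\zeta_t=\sum_j\beta_j(t)\psi_j$. Then $\|\zeta\|_\CC=1$, and $\max_t\langle\zeta_t,\psi\rangle\ge1-\eta$ for $\psi\in\Psi$.

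For any $m\ge3$, lemmas \ref{dense} and \ref{real} give a step identity of degree $m$ that is a characterization in $\mathcal F$ and has $\|c\xi-\zeta\|_\CC<\eta$. For $\eta<1/2$, lemma \ref{eff} gives
\[
e_K(\psi)\ge\Big(\frac{1-2\eta}{1+\eta}\Big)^2,\qquad\psi\in\Psi .
\]
It remains to take $\eta$ small.

(b) By the argument above there is a step identity $(v_1,v_2)$ of degree four with efficiency at least $1-\varepsilon/2$ on $\Psi$. Mark its quantities by the superscript $v$. We shall add to $D_F$ a square, written through probabilities of events as in \cite{Leh}.

Let $Y_1<\dots<Y_4$ be the order statistics and let $b>1$. Number the $24$ possible orderings of $X_1,\dots,X_4$, and define $(\omega_1,\omega_2)$ separately on each of them.
\begin{itemize}
\item On six orderings it is $(v_1,v_2)$.
\item On six more it is $(bv_2,bv_1)$.
\item On the remaining twelve, $\omega_1$ runs through the list
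\[
\max(Y_i,Y_j),\qquad\max(|Y_i-Y_j|,|Y_k-Y_l|),
\]
where $\{i,j\}$ is any of the six pairs and $\{k,l\}$ is its complement. On the same orderings, $\omega_2$ runs through the twelve functions $\max(|Y_i-Y_j|,Y_k)$ with $k\notin\{i,j\}$.
\end{itemize}
In case of ties put $\omega_1=\omega_2=S$.

For continuous $F$, the ordering is uniformly distributed and independent of the order statistics. A sum over either list does not change when the $Y$'s are replaced by the $X$'s. With $W(t)=P_F\{|X_1-X_2|<t\}$, the last twelve orderings therefore contribute $(6F^2+6W^2-12FW)/24$ to $D_F$. Thus
\begin{equation}\label{four}
4D_F(t)=D_F^v(t)-D_F^v(t/b)+(F(t)-W(t))^2 .
\end{equation}
This vanishes for exponential $F$, so $(\omega_1,\omega_2)$ is an identity.

Conversely, let $D_F\equiv0$. We have $\int|D_F^v(t)|\,dt/t\le E_F|\log(v_1/v_2)|<\infty$. When \eqref{four} is integrated against $dt/t$, the first two terms on the right cancel. So $F=W$, which is the Puri--Rubin identity \cite{PR}. With $\bar F=1-F$ it reads
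\[
\bar F(t)=2\int_0^\infty\bar F(t+x)\,dF(x),\qquad t\ge0 .
\]
By the Lau--Rao theorem \cite{LR}, if $\mu$ is a non-lattice measure on $(0,\infty)$, then a non-negative locally integrable solution of $f(t)=\int f(t+x)\,\mu(dx)$, $t\ge0$, equals $Ce^{\alpha t}$ almost everywhere. Hence $F$ is exponential. Consistency follows, since $K_n\to\sup_t|D_F(t)|$ and the critical values tend to zero.

Finally, apply \eqref{four} to the density $(1+\delta\psi)e^{-x}$, with $\psi$ bounded and of mean zero, and differentiate at $\delta=0$. The square contributes nothing, so $4\xi_t=\xi^v_t-\xi^v_{t/b}$. As $b\to\infty$,
\[
\sup_t\min(\|\xi^v_t\|,\|\xi^v_{t/b}\|)\to0 .
\]
So $e_K(\psi)$ tends to the efficiency of $(v_1,v_2)$ uniformly in $\psi$, and a large $b$ completes the proof.\epf

The compactness assumption cannot be weakened, and in general $\varepsilon$ cannot be taken to be zero.

\begin{theorem}\label{thsharp}
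Suppose that for every $\varepsilon>0$ some identity, of any degree, has $e_K\ge1-\varepsilon$ on a set $\Psi$ of directions. Then $\Psi$ is relatively compact. Moreover, no identity has $e_K(\psi)=1$ for an ageing direction $\psi$.
\end{theorem}
\pf If $e_K(\psi)\ge1-\varepsilon$, then $\psi$ is within $\sqrt{2\varepsilon}$ of the compact set $\{\pm\xi_t/\sigma:t>0\}\cup\{0\}$. So $\Psi$ is totally bounded. If $e_K(\psi)=1$, then $\psi=\pm\xi_t/\sigma$ for some $t$. Then $\psi$ is bounded, and so is $R$, contrary to \eqref{growth}.\epf

\section{Efficiency comparison}

The identities in theorem \ref{ththree} are not explicit. However, a large gain is already obtained by adding the same multiple of a new observation to both sides of a known identity:
\begin{align}
aX_4+X_{(3;3)}&\eqd aX_4+X_0+X_{(2;3)},\label{exA}\\
aX_3+|X_1-X_2|&\eqd aX_3+X_1.\label{exB}
\end{align}
Taking Laplace transforms shows that, for any $a>0$ and any law on $(0,\infty)$, these are equivalent to \eqref{obr} and to the Puri--Rubin identity respectively. For large $a$ the shift acts as an integration of the empirical process. Integrated empirical processes were used for testing fit by Henze and Nikitin \cite{HN}.

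\begin{lemma}\label{shift}
Let an identity of degree $m$ satisfy $\int_0^\infty y\|\xi_y\|\,dy<\infty$, and put $\eta_t=\int_0^t\xi_y\,dy$. After $aX_{m+1}$ is added to both sides,
\[
\lim_{a\to\infty}e_K(\psi)=\frac{\sup_t\langle\eta_t,\psi\rangle^2}{\sup_t\|\eta_t\|^2}.
\]
\end{lemma}
\pf The new kernel is $\Xi_{t-aX_{m+1}}$, and its conditional mean given $X_{m+1}$ is zero. So the new curve satisfies $a\xi^{(a)}_t=\int_0^te^{-(t-y)/a}\xi_y\,dy$. It follows that
\[
\|a\xi^{(a)}_t-e^{-t/a}\eta_t\|\le\frac1a\int_0^\infty y\|\xi_y\|\,dy
\]
for all $t$. Now apply lemma \ref{eff}.\epf

In both examples below, $\|\xi_y\|$ decays exponentially by \eqref{proj}. We find $\langle\xi_y,\psi\rangle$ by differentiating $D_F(y)$ along $F=F_0+\delta e^{-x}R$, first for bounded $\psi$ of mean zero and then in general by continuity.

\begin{example}\rm
For \eqref{obr}, the null density of the median is $6F_0(s)e^{-2s}$. The derivative of its d.f.\ in $\delta$ is this density times $R(s)$. Therefore
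\begin{align*}
\langle\xi_y,\psi\rangle&=3e^{-y}\int_0^y\big(R(y)-R(s)-R(y-s)\big)\,dF_0^2(s)\\
&=3e^{-y}\int_0^y\rho(s)\big(F_0^2(s)-F_0^2(y-s)\big)\,ds .
\end{align*}
Symmetrizing under $s\mapsto y-s$ shows that this does not change sign when $\rho$ is monotone.

Put $p=F_0(s)$ and $q=F_0(t-s)$. The hazard forms of $\xi_t$ and $\eta_t$ vanish for $s>t$. For $s<t$ they equal $3e^{s-t}(p^2-q^2)$ and $3p^2q-q^3$ respectively. Symmetrizing again,
\begin{align*}
\frac d{dt}\|\eta_t\|^2&=6e^{-t}\int_0^t(p^2-q^2)(3p^2q-q^3)\,ds\\
&=3e^{-t}\int_0^t(p^2-q^2)\big(3pq(p-q)+p^3-q^3\big)\,ds\ge0 .
\end{align*}
So for monotone $\rho$ both suprema in lemma \ref{shift} are reached at $t=\infty$, where the hazard form is $3F_0^2-1$. For such $\rho$, the efficiency of $K_n$ based on \eqref{exA} tends to ${\rm corr}^2(\rho(X_1),F_0^2(X_1))$.
\end{example}

\begin{example}\rm
For the Puri--Rubin identity, $D_F(y)=\bar F(y)-2\int\bar F(x+y)\,dF(x)$. Differentiating and integrating by parts gives
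\[
\langle\xi_y,\psi\rangle=e^{-y}\int_0^\infty e^{-2x}\big(\rho(x+y)-\rho(x)\big)\,dx,
\]
which again does not change sign when $\rho$ is monotone. The hazard form of $\eta_t$ is $e^{-s}(e^{\min(s,t)}-2+e^{-t})$, and direct integration gives $\|\eta_t\|^2=(1-e^{-t})^3/3$. At $t=\infty$ the hazard form is $2F_0-1$.

So for monotone $\rho$, the efficiency of $K_n$ based on \eqref{exB} tends to ${\rm corr}^2(\rho(X_1),F_0(X_1))$. This is the efficiency of the Gini test.
\end{example}

The values are given in table \ref{tab}. The first two columns are from \cite{Mil}, with one correction. For $I_n$ against EE the value $0.481$ is printed there, but the limit $7\theta^2/96$ and the variance $29/1680$ found in that paper give $(7/96)^2\cdot1680/29\approx0.308$.

\begin{table}[ht]\centering
\caption{Local Bahadur efficiencies; the last two columns are limits as $a\to\infty$}\label{tab}
\medskip
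\begin{tabular}{|l|c|c|c|c|}\hline
Alternative&$I_n$, \eqref{obr}&$K_n$, \eqref{obr}&$K_n$, \eqref{exA}&$K_n$, \eqref{exB}\\\hline
Weibull&0.746&0.258&0.731&0.876\\
Makeham&0.772&0.370&0.938&1\\
EMNW(3)&0.916&0.364&0.766&0.938\\
GED&0.556&0.298&0.975&0.940\\
EE&0.308&0.213&0.868&0.750\\\hline
\end{tabular}
\end{table}

For large $a$, the shift more than doubles each efficiency of $K_n$ from \cite{Mil}, although the characterization is logically unchanged. The test based on \eqref{exB} is then more efficient than both tests from \cite{Mil} against all five alternatives. Its EE and Makeham entries show explicitly that both upper bounds of theorem \ref{thtwo} fail in degree three.

\section{Conclusion}

The loss of efficiency of Kolmogorov-type tests against regular ageing alternatives is unavoidable for identities in two observations. With three observations it can be made arbitrarily small, uniformly on a set of directions exactly when that set is relatively compact. With four, the number used in \cite{Mil}, the test can also be made consistent against all continuous alternatives.

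These results concern local asymptotic efficiency only. The constructed kernels may have small projections, and we make no claim about power in small samples. The bound in theorem \ref{thtwo}(b) is not explicit, and the exact value of $e^*(-L_2)$ in $[5/12,1/2]$ remains open.

\end{document}
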